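# Characterizing Saddle Stabilization by Alternating Lookahead in Fully-Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lookahead optimizer can stabilize an equilibrium around which its base dynamics rotates. When all players minimize one cost, however, strict saddles of that cost should stay unstable. This is known to hold when the base Jacobian is symmetric with positive eigenvalues. We determine how far the guarantee extends to alternating gradient descent. It holds for all games on an interaction graph exactly when the graph is consistently ordered in the sense of Young. Two players are therefore safe, while for suitable hyperparameters three can be attracted to a strict saddle and four to the global maximum. With exact best responses, every choice of Lookahead hyperparameters fails on some quadratic game, and eleven players suffice for the common choice $k=5$, $\alpha=1/2$. Finally, in the limit of small learning rates, we find the exact synchronization rate below which an $n$-player game can have an exponentially attracting strict saddle. For fixed $\alpha$ and unrestricted $k$, the critical learning rate, in units of the inverse Hessian norm, is $(2\pi s(\alpha)+o(1))/\ln n$ for an explicit $s(\alpha)>0$.

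## 1 Introduction

Lookahead (Zhang et al., 2019) runs a base optimizer for $k$ steps and then keeps a fraction $\alpha$ of the displacement. Chavdarova et al. (2021) found that this helps in minimax training. The manuscript *Characterizing Lookahead Dynamics of Smooth Games* (Anonymous; henceforth CLD) explains the effect through the spectrum of the base Jacobian. If its unstable eigenvalues are non-real and have comparable arguments, Lookahead can move all of them into the unit disc.

This mechanism does not distinguish good equilibria from bad ones. CLD addresses the concern for fully-cooperative (FC) games, in which all players share a cost. Its Proposition 13 shows that an unstable equilibrium remains unstable if the base Jacobian is symmetric with positive eigenvalues. Its Proposition 12 gives almost sure avoidance for small $\alpha$, under a further spectral assumption. CLD concludes informally that FC games have real spectra, so that Lookahead avoids their unstable equilibria.

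The symmetry hypothesis excludes one of the four base methods of CLD, alternating gradient descent. In an FC game this method is cyclic block coordinate descent. At standard learning rates it decreases the cost and almost surely avoids strict saddles (Lee et al., 2019). We show that the informal conclusion fails for this method, and we find the conditions under which it can be recovered. Our results are the following.

- **Examples.** For suitable $k$ and small $\alpha$, Lookahead converges from every initial point to a strict saddle of a three-player game, and to the maximizer of a strictly concave four-player game. The learning rate can be arbitrarily small (Propositions 1–2).
- **Interaction graphs.** Strict saddles stay unstable for all games on a graph and all hyperparameters if and only if the graph is consistently ordered (Theorem 4).
- **Best responses.** When players respond exactly, no pair $(k,\alpha)$ is safe for every number of players (Theorem 5).
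- **A sharp threshold.** When the learning rate is below the inverse Hessian norm, strict saddles stay unstable for all $\alpha$ above an explicit bound (Theorem 7). A construction matches the bound as the learning rate tends to zero (Theorem 8 and Corollary 9).

## 2 Preliminaries

We first fix the games and the dynamics, and then discuss earlier work. Appendix A lists the remaining notation, and Appendix C contains the proofs.

### 2.1 Fully-Cooperative Games

An FC game has players $j=1,\dots,n$ with strategies $x_j\in\mathbb R^{d_j}$ and a common $C^2$ cost $f:\mathbb R^d\to\mathbb R$, where $d=\sum_j d_j$. The dimensions $d_j$ are arbitrary unless stated otherwise.

**Definition 1** (Strict saddle). *A point $x^*$ is a strict saddle if $\nabla f(x^*)=0$ and $H=\nabla^2f(x^*)$ has a negative eigenvalue.*

This includes nondegenerate local maxima. We partition $H$ by players and write $H=L+D+L^*$, where $D$ is block diagonal and $L$ is strictly block lower triangular. We also put $K(H)=(L-L^*)/2$.

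### 2.2 Alternating Gradient Descent

Let $F_j$ replace $x_j$ by $x_j-\eta\nabla_{x_j}f(x)$, where $\eta>0$. The alternating dynamics is $F=F_n\circ\dots\circ F_1$, which is $F_{\mathrm{GD_{Alt}}}$ of CLD up to relabeling the players. Its linearization $x\mapsto x'$ at a critical point satisfies $x'=x-\eta(Lx'+Dx+L^*x)$. Its Jacobian is therefore

$$M=I-\eta(I+\eta L)^{-1}H.\tag{1}$$

We call an eigenvalue $\lambda$ of $M$ *unstable* if $|\lambda|>1$.

### 2.3 Lookahead Optimizer

For a period $k\in\mathbb N$ and a rate $\alpha\in(0,1)$, the Lookahead dynamics is $G=(1-\alpha)\,\mathrm{id}+\alpha F^k$. The eigenvalues of $\nabla G(x^*)$ are $1-\alpha+\alpha\lambda^k$, where $\lambda$ ranges over the eigenvalues of $M$. For $z\ne1$,

$$|1-\alpha+\alpha z|^2=1+\alpha|z-1|^2\,(\alpha-a(z)),\qquad a(z):=\frac{2(1-\Re z)}{|z-1|^2}.\tag{2}$$

The quantity $a(\lambda^k)$ is the bound on $\alpha$ in Lemma 3 of CLD.

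**Definition 2** (Trap). *A strict saddle $x^*$ is a trap for $(\eta,k,\alpha)$ if $\rho(\nabla G(x^*))<1$.*

A trap attracts a neighborhood at a linear rate, and it attracts all of $\mathbb R^d$ if $f$ is quadratic. It survives small changes of $\eta$ and $\alpha$ and small $C^2$ perturbations of $f$. By (2), it also survives any decrease of $\alpha$.

### 2.4 Related Work

The closest work is CLD, together with the related published analysis of Ha & Kim (2022). Wang et al. (2020) prove convergence of Lookahead to stationary points in minimization. Pethick et al. (2023) and Sanyal et al. (2026) study it in cohypomonotone and monotone games. Without Lookahead, strict saddle avoidance for cyclic block methods was proved by Lee et al. (2019) and Song et al. (2017). We use the general avoidance theorem of Muşat & Boumal (2025), along with their idea of discarding exceptional parameter values.

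The matrix (1) has the form of a successive over-relaxation (SOR) matrix, and several of our tools come from that literature. Consistent orderings, and the diagonal similarity used in the first half of Theorem 4, are due to Young (1954). Lemma 3 is a version of classical inertia results (Ostrowski & Schneider, 1962). Mathias (1993) gave sharp estimates for triangular truncation, and Oswald (1994) showed that its logarithm enters the worst-case rate of SOR on positive definite systems. Non-real spectra of cyclic coordinate descent appear in the convex lower bounds of Sun & Ye (2021). The sum of arguments in Lemma 6 is in the spirit of Horn & Steinberg (1959).

To our knowledge, the traps constructed here, the necessity of consistent ordering, and the thresholds of Section 4 are new.

## 3 Rotation Effect of Alternation in Fully-Cooperative Games

Taking turns can create rotation even when the players share a cost. We show this in two small games (Section 3.1) and then identify the interaction graphs on which it creates traps (Section 3.2).

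### 3.1 Lookahead Dynamics of Two Simple Games

Consider three scalar players with the cost

$$f(x)=x_1x_2+x_2x_3+x_3x_1.\tag{3}$$

The Hessian has eigenvalues $2,-1,-1$, so the origin is a strict saddle.

**Proposition 1.** *Let $\eta\in(0,3)$. The alternating dynamics of (3) diverges from almost every initial point. However, for some $k$ and all small enough $\alpha$, its Lookahead dynamics converges to the origin from every initial point.*

With one more player, the limit can be the worst point of the game. Consider

$$f(x)=-\tfrac12\|x\|^2+b\,(x_1x_2+x_2x_3+x_3x_4-x_4x_1),\qquad 0<b<\tfrac12.\tag{4}$$

This cost is strictly concave by diagonal dominance.

**Proposition 2.** *For every $\eta>0$ and all small enough $b$, there are $k$ and $\alpha$ such that the Lookahead dynamics of (4) converges to the unique maximizer of $f$ from every initial point.*

To analyze larger games, we need to know how many eigenvalues Lookahead has to stabilize.

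**Lemma 3** (Unstable eigenvalues). *Let $H$ be Hermitian with $\eta D\prec2I$, and let $M$ be given by (1). Define*

$$S=I-\tfrac\eta2D,\qquad C=S+\eta K(H),\qquad N=-\eta C^{-1}H.$$

*Then $M=(2I-N)^{-1}(2I+N)$, and the following hold.*

- *The number of unstable eigenvalues of $M$, with multiplicity, equals the number of negative eigenvalues of $H$.*
- *$H$ is negative definite on the sum of the corresponding generalized eigenspaces.*
- *If $H$ is nonsingular, all other eigenvalues of $M$ lie in the open unit disc.*

By (2), a strict saddle with nonsingular $H$ and $\eta D\prec2I$ is thus a trap exactly when

$$\alpha<a(\lambda^k)\quad\text{for every unstable eigenvalue }\lambda.\tag{5}$$

### 3.2 Lookahead Dynamics on General Interaction Graphs

Let $\mathcal G$ be a graph on $\{1,\dots,n\}$, with vertices numbered in the order of play. We say that a game is *on $\mathcal G$* if $\nabla^2_{x_jx_l}f\equiv0$ whenever $j\ne l$ are not adjacent.

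**Definition 3** (Consistent ordering; Young, 1954). *The graph $\mathcal G$ is consistently ordered if there are integers $\nu_1,\dots,\nu_n$ such that $\nu_l-\nu_j=1$ for every edge $\{j,l\}$ with $j<l$.*

Equivalently, a walk around any cycle has as many ascents as descents in the numbering. Indeed, when this holds, $\nu$ can be defined by counting ascents minus descents along paths from a root in each component.

**Theorem 4** (Safe interaction graphs).

1. *If $\mathcal G$ is consistently ordered, then $\rho(\nabla G(x^*))>1$ at every strict saddle of every FC game on $\mathcal G$, for all $\eta>0$, $k\in\mathbb N$ and $\alpha\in(0,1)$.*
2. *Otherwise, for every $\eta\in(0,2)$, some quadratic FC game on $\mathcal G$, with two-dimensional strategies and $\|H\|\le1$, has a trap for suitable $k$ and $\alpha$.*

In particular, two-player games have no traps, whatever their dimensions. A graph admits a safe order of play exactly when it is bipartite: an odd cycle cannot be balanced, while letting one side move first gives a consistent ordering. Every order is safe exactly when the graph is a forest, since numbering a cycle consecutively unbalances it.

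## 4 The Limit Points of Alternating Lookahead Dynamics

The traps of Section 3 may require a small $\alpha$. We now ask whether prescribed hyperparameters can be safe. The answer depends on how the learning rate is scaled.

First let the learning rate be set by each player's own curvature. In a quadratic game with scalar strategies, $H_{jj}=1$ and $\eta=1$, every update is an exact best response.

**Theorem 5** (No safe hyperparameters for best responses). *Let $k\in\mathbb N$, $\alpha\in(0,1)$ and $n\ge6$ satisfy*

$$\pi\tan\frac{(2k+1)\pi}{2kn}<\ln\frac{2-\alpha}{\alpha}.\tag{6}$$

*Then some quadratic FC game with $n$ scalar players and $H_{jj}=1$ has a trap for $(\eta,k,\alpha)$ with $\eta=1$.*

Condition (6) holds for all $k$ once $n$ exceeds an absolute constant times $1/(1-\alpha)$. For $k=5$ and $\alpha=1/2$ it holds with $n=11$, since $\pi\tan(\pi/10)<1.03<\ln3$. The trap persists for $\eta$ slightly below $1$, which is within the range where Lee et al. (2019) prove avoidance for the base dynamics.

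Now let the learning rate be set by the full Hessian, so that $\eta\|H\|\le h<1$. For $T\in(0,\infty]$ and $s\in[0,\infty]$, define

$$\Omega(T,s)=\{w\in\mathbb C:\ \Re w>0,\ \ |w|^2\le T\,\Re w,\ \ |\Im w|\le s\,\Re w\},$$

$$A(T,s)=\sup_{w\in\Omega(T,s)}\max\{0,a(e^w)\}=\sup_{x+iy\in\Omega(T,s)}\max\Big\{0,\ 1-\frac{\sinh x}{\cosh x-\cos y}\Big\}.\tag{7}$$

The set $\Omega(T,s)$ is the intersection of a disc with a sector. An infinite parameter removes the corresponding constraint. Put $\Gamma_n=\frac{\ln n}{2\pi}+1.1$.

**Lemma 6** (A slowly rotating eigenvalue). *At a strict saddle of an $n$-player FC game with $\eta\|H\|\le h<1$, the matrix $M$ has an eigenvalue $e^w$ with*

$$w\in\Omega\Big(\frac{h}{(1-h)^2},\ \frac{h\Gamma_n}{1-h}\Big).$$

*If $H\preceq0$, then $\Gamma_n$ can be replaced by $1$.*

A direct bound on $\|K(H)\|$ would give twice the coefficient of $\ln n$. We obtain the sharp coefficient by averaging over the unstable eigenvalues, because the negative part of $H$ contributes only a constant to this average.

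**Theorem 7** (Preserves and avoids strict saddles). *Let $h\in(0,1)$ and*

$$\alpha>A\Big(\frac{kh}{(1-h)^2},\ \frac{h\Gamma_n}{1-h}\Big).\tag{8}$$

*Then $\rho(\nabla G(x^*))>1$ at every strict saddle of an $n$-player FC game with $\eta\|\nabla^2f(x^*)\|\le h$. Moreover, for fixed $f,\eta,k$ and all but countably many $\alpha\in(0,1)$ satisfying (8), the initial points from which $G$ converges to such a saddle form a null set.*

By Lemma 13, $A(T,s)\le\max\{0,1-2/T\}$. So every $\alpha$ satisfies (8) when $kh\le2(1-h)^2$. For comparison, Proposition 12 of CLD requires $\alpha<1/(1+\mathrm{Lip}(F)^k)$, which forces $\alpha<1/2$ whenever $F$ has an unstable eigenvalue.

Our main result is that (8) is asymptotically optimal. Let $\alpha^*(n,k,h)$ be the supremum of the rates $\alpha$ for which some $n$-player FC game has a trap with period $k$ and $\eta\|H\|\le h$. Set $\alpha^*=0$ if there is no such rate.

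**Theorem 8** (Sharp threshold). *Along any sequence of triples $(n,k,h)$ with*

$$h\to0,\qquad kh\to T\in(0,\infty],\qquad \frac{h\ln n}{2\pi}\to s\in[0,\infty],$$

*we have $\alpha^*(n,k,h)\to A(T,s)$. The limit is the same if only quadratic games with scalar strategies are allowed.*

For a fixed rate $\alpha$, let $h^*(n,\alpha)$ be the infimum of $\eta\|H\|$ over all traps in $n$-player FC games, with any period. Define

$$s(\alpha)=\inf\big\{|y|/x:\ x>0,\ y\in\mathbb R,\ |1-\alpha+\alpha e^{x+iy}|<1\big\}.$$

**Corollary 9** (Critical learning rate). *For every $\alpha\in(0,1)$, we have $0<s(\alpha)\le\pi/\ln\frac{2-\alpha}{\alpha}$. Furthermore,*

$$h^*(n,\alpha)\ge\frac{s(\alpha)}{\Gamma_n+s(\alpha)}\ \text{ for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}h^*(n,\alpha)\ln n=2\pi s(\alpha).$$

No fixed pair $(h,\alpha)$ is therefore safe for all periods and all numbers of players. On the other hand, at fixed $\alpha$ a trap needs a number of players exponential in $1/h$, regardless of the dimensions of their strategies.

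## 5 Conclusion

We determined how far the symmetry hypothesis in Proposition 13 of CLD can be removed for alternating gradient descent. It can be dropped entirely on consistently ordered graphs, and on no others. On arbitrary graphs it can be replaced by condition (8), which is sharp in the worst case as the learning rate tends to zero.

Two questions remain open here. The first is the exact value of $\alpha^*$ at a fixed learning rate. The second is whether traps persist when the order of play is redrawn in every round.

## References

Anonymous. Characterizing Lookahead dynamics of smooth games. Manuscript under double-blind review.

T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi. Taming GANs with Lookahead-Minmax. In *ICLR*, 2021.

J. Ha and G. Kim. On convergence of Lookahead in smooth games. In *AISTATS*, 2022.

A. Horn and R. Steinberg. Eigenvalues of the unitary part of a matrix. *Pacific J. Math.*, 9, 1959.

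J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14:1152–1167, 1993.

A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 4, 1962.

P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52:245–255, 1994.

T. Pethick, W. Xie, and V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. In *NeurIPS*, 2023.

A. Sanyal, B. A. M. Sidahmed, R. Burkholz, and T. Chavdarova. Frequency-based hyperparameter selection in games. arXiv:2601.18409, 2026.

E. Song, Z. Shen, and Q. Shi. Block coordinate descent only converge to minimizers. arXiv:1710.09047, 2017.

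R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 185, 2021.

J. Wang, V. Tantia, N. Ballas, and M. Rabbat. Lookahead converges to stationary points of smooth non-convex functions. In *ICASSP*, 2020.

D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 76:92–111, 1954.

M. Zhang, J. Lucas, G. E. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In *NeurIPS*, 2019.

## A Notation

| Symbol | Meaning |
|---|---|
| $\rho(X)$, $X^*$ | Spectral radius and conjugate transpose |
| $\lVert X\rVert$, $\lVert X\rVert_F$, $\lVert X\rVert_1$ | Operator, Frobenius and trace norms |
| $K(X)$ | Matrix with blocks $\frac12\operatorname{sign}(j-l)X_{jl}$ |
| $i$, $\operatorname{Arg}$ | Imaginary unit and argument in $(-\pi,\pi]$ |

## B Useful Facts

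### B.1 Avoidance of Unstable Fixed Points

**Lemma 10** (Muşat & Boumal, 2025, Theorem 2). *Let $G:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $\nabla G$ invertible almost everywhere. Then the initial points whose iterates converge to a fixed point $x^*$ with $\rho(\nabla G(x^*))>1$ form a null set.*

### B.2 Characteristic Equations of Circulant Games

**Lemma 11.** *Let $\chi\in\{1,-1\}$ and $q(z)=\sum_{r=0}^{n-1}q_rz^r$. Suppose that the strategies are scalar, $H_{jl}=q_{l-j}$ for $l\ge j$, and $H_{jl}=\chi q_{n+l-j}$ for $l<j$. Then the eigenvalues of $M$, with multiplicity, are $\chi z^n$, where $z$ ranges over the roots of*

$$p(z)=\chi z^n-1+\eta q(z).$$

*Proof.* Put $y_j=x_j$ and $y_{n+j}=\chi(Mx)_j$ for $1\le j\le n$. The update of player $j$ reads $\chi y_{n+j}=y_j-\eta\sum_rq_ry_{j+r}$. This is a linear recurrence with characteristic polynomial $p$. If $Z$ is its companion matrix, then $M=\chi Z^n$. ∎

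For $\chi=1$, the matrix $H$ is circulant. It is normal, and its eigenvalues are the values of $q$ at the $n$-th roots of unity. It is real symmetric when these values are real and agree at conjugate roots.

### B.3 Triangular Truncation

The next bound follows the approach of Mathias (1993). We include a proof that covers block matrices.

**Lemma 12.** *If $X$ has $n\times n$ blocks and $0\preceq X\preceq\ell I$, then $\|K(X)\|\le\ell(2+\ln n)/(2\pi)$.*

*Proof.* Let $\phi_r=(2r-1)\pi/n$ for $r=1,\dots,n$. For $1\le m<n$ we have $\sum_r\cos(m\phi_r)=0$ and

$$\cot(\phi/2)\sin(m\phi)=1+2\sum_{j=1}^{m-1}\cos(j\phi)+\cos(m\phi).$$

The symmetry $\phi\mapsto2\pi-\phi$ also gives $\sum_r\cot(\phi_r/2)\cos(m\phi_r)=0$ for every integer $m$. Hence

$$\operatorname{sign}(m)=\frac1{in}\sum_r\cot(\phi_r/2)\,e^{im\phi_r}\qquad(|m|<n).$$

Let $W_r$ be the unitary matrix with diagonal blocks $e^{ij\phi_r}I$, $j=1,\dots,n$. Since $K(I)=0$,

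$$K(X)=\frac1{2in}\sum_r\cot(\phi_r/2)\,W_r\big(X-\tfrac\ell2I\big)W_r^*.$$

Now use $\|X-\frac\ell2I\|\le\ell/2$ and $\cot t\le1/t$ on $(0,\pi/2]$. This gives

$$\|K(X)\|\le\frac{\ell}{2n}\sum_{r\le n/2}\cot\frac{\phi_r}2\le\frac\ell\pi\sum_{r\le n/2}\frac1{2r-1}\le\frac\ell\pi\Big(1+\frac{\ln n}2\Big).\qquad∎$$

### B.4 The Threshold Function

**Lemma 13.** *We have $A(T,0)=0$ and $A(T,\infty)=\max\{0,1-2/T\}$. If $T_j\to T\in(0,\infty]$ and $s_j\to s\in[0,\infty]$, then $\limsup_j A(T_j,s_j)\le A(T,s)$.*

*Proof.* The first claim holds because $a(z)<0$ for real $z>1$.

Next, $a(e^w)=1-\Re\coth(w/2)$. In the expansion $\coth(w/2)=\sum_{m\in\mathbb Z}2/(w+2\pi im)$, summed symmetrically, every term has positive real part when $\Re w>0$. Thus

$$a(e^w)\le1-2\Re(1/w),\tag{9}$$

and the two sides differ by $O(|w|)$ as $w\to0$. The points of $\Omega(T,s)$ are $w=t/(1+i\sigma)$ with $t,\sigma$ finite, $0<t\le T$ and $|\sigma|\le s$. For these points $\Re(1/w)=1/t$. Inequality (9) and the limit $\sigma\to\infty$ give the formula for $A(T,\infty)$.

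This formula proves the last claim when $s=\infty$. Let $s<\infty$, and suppose that $a(e^{w_j})\ge a_0>0$ along a subsequence, with $w_j\in\Omega(T_j,s_j)$. By (9) and the bound $a(z)\le2/|z-1|$,

$$\frac2{1+s_j^2}\le\Re w_j\le\ln\Big(1+\frac2{a_0}\Big).$$

Since also $|\Im w_j|\le s_j\Re w_j$, the $w_j$ have a limit point in $\Omega(T,s)$. Continuity gives $A(T,s)\ge a_0$. ∎

## C Proofs

We use the following observation twice. If $\lambda$ is non-real, then $\Re\lambda^k<0$ for some $k$. Indeed, the multiples of $|\operatorname{Arg}\lambda|\in(0,\pi)$ cannot skip the interval $(\pi/2,3\pi/2)$. For this $k$ we have $a(\lambda^k)=a(\bar\lambda^k)>0$.

### C.1 Proof of Proposition 1

Lemma 11 applies with $\chi=1$ and $p(z)=z^3+\eta z^2+\eta z-1$. For $\eta\in(0,3)$, the derivative $p'$ is positive on $\mathbb R$. Since $p(0)<0<p(1)$, there is exactly one real root $r$, and $r\in(0,1)$. The other roots $z,\bar z$ satisfy $|z|^2=1/r>1$ and $2\Re z=-\eta-r$.

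The eigenvalue $\lambda=z^3=1-\eta(z^2+z)$ has imaginary part $-\eta(1-\eta-r)\Im z$. This is nonzero, because $p(1-\eta)=-\eta\ne0$. The spectrum of $M$ thus consists of $r^3\in(0,1)$ and a non-real unstable pair.

The base dynamics is linear, so it diverges from every point outside a line. Choose $k$ with $\Re\lambda^k<0$. By (2), the origin is a trap for all $\alpha<a(\lambda^k)$. ∎

### C.2 Proof of Proposition 2

Lemma 11 applies with $\chi=-1$ and $q(z)=-1+bz-bz^3$. The four eigenvalues of $M$ satisfy

$$\lambda=-z^4=1+\eta-\eta b\,(z-z^3).$$

As $b\to0$, the roots $z$ tend to $re^{i\phi}$, where $r=(1+\eta)^{1/4}$ and $\phi\in\{\pm\pi/4,\pm3\pi/4\}$. At these angles, $\sin3\phi=\sin\phi=\pm1/\sqrt2$. Hence all four eigenvalues satisfy

$$|\operatorname{Arg}\lambda|=(\gamma+o(1))\,b,\qquad\gamma=\frac{\eta(r^3-r)}{\sqrt2\,(1+\eta)}>0.$$

With $k=\lceil\pi/(\gamma b)\rceil$, we get $k|\operatorname{Arg}\lambda|\to\pi$. For small $b$, every $\lambda^k$ therefore has negative real part. By (2), the origin is a trap for all small enough $\alpha$. ∎

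### C.3 Proof of Lemma 3

The Hermitian part of $C$ is $S\succ0$, so $C$ is invertible. We have $I+\eta L=C+\frac\eta2H=C(I-N/2)$. Thus $2I-N$ is invertible, and (1) gives $M=(2I-N)^{-1}(2I+N)$. An eigenvalue $u$ of $N$ corresponds to $\lambda=(2+u)/(2-u)$, and $|\lambda|-1$ has the sign of $\Re u$.

From $-\eta H=CN=N^*C^*$ we obtain

$$HN+N^*H=-\tfrac2\eta\,N^*SN.\tag{10}$$

If $Nv=uv$ with $u\ne0$ and $v\neq 0$, then (10) gives $(\Re u)\,v^*Hv<0$. Hence $\Re u\ne0$.

The eigenvalue $0$ is semisimple. To see this, let $v=Nx$ and $Nv=0$. Then $Hv=0$, so $v^*Cv=-\eta v^*Hx=0$, which forces $v=0$.

Let $U_+$ and $U_-$ be the sums of the generalized eigenspaces of $N$ with $\Re u>0$ and $\Re u<0$, respectively. By the above, their dimensions add up to $\operatorname{rank}H$.

Take a nonzero $x\in U_\pm$ and put $x(t)=e^{tN}x$. By (10), the function $x(t)^*Hx(t)$ is strictly decreasing. It tends to $0$ as $t\to\mp\infty$. Hence $H$ is negative definite on $U_+$ and positive definite on $U_-$.

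It follows that $\dim U_+$ and $\dim U_-$ are at most the numbers of negative and positive eigenvalues of $H$, respectively. Since they add up to $\operatorname{rank}H$, both bounds are equalities. This proves all three claims. ∎

### C.4 Proof of Theorem 4

**Part 1.** By (1), $\lambda$ is an eigenvalue of $M$ exactly when $(\lambda-1)I+\eta(\lambda L+D+L^*)$ is singular. Put $\lambda=r^2$ with $r\ge1$, and let $W$ have diagonal blocks $r^{\nu_j}I$. Consistent ordering gives $W^{-1}LW=r^{-1}L$ and $W^{-1}L^*W=rL^*$. The matrix above is therefore similar to the symmetric matrix

$$Q(r)=(r^2-1)I+\eta D+\eta r(L+L^*).$$

Now $Q(1)=\eta H$ has a negative eigenvalue, while $Q(r)\succ0$ for large $r$. So $Q(r)$ is singular for some $r>1$. Then $\nabla G(x^*)$ has the eigenvalue $1-\alpha+\alpha r^{2k}>1$.

**Part 2.** Take a cycle $j_0,\dots,j_{m-1},j_m=j_0$ whose number of ascents minus descents is $b\ne0$. Each player $j$ outside the cycle contributes $\|x_j\|^2/2$ to $f$. These players only add the eigenvalue $1-\eta\in(-1,1)$, so we may ignore them.

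Identify $\mathbb R^2$ with $\mathbb C$, and put $\psi=\pi/(2m)$. On the players of the cycle, define a Hermitian matrix $H_0$ with diagonal entries $2\cos\psi$ and

$$(H_0)_{j_rj_{r+1}}=-e^{i\psi},\qquad(H_0)_{j_{r+1}j_r}=-e^{-i\psi}.$$

All other entries are zero. The eigenvalues of $H_0$ are $2\cos\psi-2\cos(\psi+2\pi l/m)$ for $0\le l<m$. They lie in $[0,4]$, and only the one with $l=0$ vanishes. The kernel is spanned by $v_0=(1,\dots,1)/\sqrt m$. Summing over the edges of the cycle gives

$$v_0^*K(H_0)v_0=\frac{ib\sin\psi}{m}\ne0.$$

Let $H=(H_0-\varepsilon I)/4$ and $f(x)=\frac12x^*Hx$. For small $\varepsilon>0$, the matrix $H$ is nonsingular, has exactly one negative eigenvalue, and has norm at most $1$.

By Lemma 3, $N$ has exactly one eigenvalue $u$ with $\Re u>0$. Its unit eigenvector $v$ satisfies $v^*Hv<0$, that is, $v^*H_0v<\varepsilon$. Up to a phase, $v$ therefore tends to $v_0$ as $\varepsilon\to0$. Since $K(H)=K(H_0)/4$, we have $\Im(v^*Cv)\ne0$ for small $\varepsilon$.

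Thus $u=-\eta\,v^*Hv/v^*Cv$ is non-real, and so is $\lambda=(2+u)/(2-u)$. The spectrum of the real Jacobian consists of the eigenvalues of the complex matrix $M$ and their conjugates. Its unstable eigenvalues are just $\lambda$ and $\bar\lambda$. Choose $k$ with $\Re\lambda^k<0$ and apply (5). ∎

### C.5 Proof of Theorem 5

Put $\phi=2\pi/n$ and $\theta=\phi+\pi/(kn)$. Since $n\ge6$, we have $\phi<\theta\le\pi/2$. Let $R$ be the positive solution of

$$R^2+2R\cos\theta=1+2\cos\phi.$$

This equation is equivalent to $(R-1)(R+1+2\cos\theta)=2(\cos\phi-\cos\theta)$. Hence $R>1$, and

$$R-1\le\frac{(\theta-\phi)\sin\theta}{1+\cos\theta}=\frac{\pi}{kn}\tan\frac\theta2.\tag{11}$$

Let $\beta=R^2-1>0$ and $E(z)=z^2-2z\cos\phi+1$. The polynomial $E(z)+\beta(z+1)$ equals $z^2-2Rz\cos\theta+R^2$, so its roots are $Re^{\pm i\theta}$. Define

$$p(z)=\frac{z\,(z^n-1)\,\big(E(z)+\beta(z+1)\big)}{(z-1)E(z)},\qquad q(z)=p(z)-(z^n-1).$$

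Here $p$ is a real monic polynomial of degree $n$. So $q$ has degree less than $n$, and $q(0)=1$. At the $n$-th roots of unity, $q$ takes the values

$$q(1)=n\Big(1+\frac{\beta}{1-\cos\phi}\Big)>0,\qquad q(e^{\pm i\phi})=-\frac{n\beta}{4\sin^2(\phi/2)}<0,$$

and it vanishes at all the others. The circulant $H_0$ with first row $(q_0,\dots,q_{n-1})$ is thus real symmetric. It has unit diagonal and exactly two negative eigenvalues.

Take $\eta=1$. By Lemma 11, the matrix $M$ of this game has the two unstable eigenvalues $\lambda_\pm=(Re^{\pm i\theta})^n$, counted with multiplicity. Since $kn\theta=(2k+1)\pi$, both satisfy $\lambda_\pm^k=-R^{kn}$. By (11) and (6),

$$a(\lambda_\pm^k)=\frac2{1+R^{kn}}\ge\frac{2}{1+\exp(\pi\tan(\theta/2))}>\alpha.$$

Finally, let $H=(H_0+\delta I)/(1+\delta)$ for a small $\delta>0$. This matrix has unit diagonal, is nonsingular, and has exactly two negative eigenvalues. By Lemma 3, its matrix $M$ has exactly two unstable eigenvalues. They tend to $\lambda_\pm$ as $\delta\to0$, so (5) holds for small $\delta$. ∎

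### C.6 Proof of Lemma 6

Let $\ell=\|H\|$. Since $\|D\|\le\ell$, we have $S\succeq(1-h/2)I$. By Lemma 3, $N$ has an eigenvalue with positive real part.

**Step 1: the disc.** Let $Nv=uv$ with $\|v\|=1$ and $\Re u>0$. Then $1/u=v^*Cv/(-\eta v^*Hv)$, and the denominator lies in $(0,h]$. Therefore

$$|u|\le\frac{|u|^2}{\Re u}\le\frac{h}{1-h/2}.\tag{12}$$

**Step 2: the sector.** We show that at least one such eigenvalue satisfies

$$\frac{|\Im u|}{\Re u}\le\frac{h\Gamma_n}{1-h/2}.\tag{13}$$

This is clear if one of them is real. Otherwise, since $N$ is real, they form $m\ge1$ conjugate pairs. By Lemma 3, $H$ then has exactly $2m$ negative eigenvalues.

Let $u_1,\dots,u_m$ be the eigenvalues in the open first quadrant. Let the columns of $V$ be an orthonormal basis of the sum of their generalized eigenspaces, and write $NV=VN_1$. Define the Hermitian matrices $P$, $S_1$ and $B$ by

$$P=-\eta V^*HV,\qquad S_1=V^*SV,\qquad iB=\eta V^*K(H)V.$$

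Lemma 3 gives $P\succ0$. The identity $CN=-\eta H$ gives $N_1=(S_1+iB)^{-1}P$.

For $\tau\in[0,1]$, consider $N_\tau=(S_1+i\tau B)^{-1}P$. Each of its eigenvalues has the form $v^*Pv/(v^*S_1v+i\tau v^*Bv)$, so it lies in the open right half-plane. The sum $\Theta(\tau)$ of their arguments is therefore continuous in $\tau$, and $\Theta(0)=0$.

Let $b_1,\dots,b_m$ be the eigenvalues of $S_1^{-1/2}BS_1^{-1/2}$. Then

$$\det N_\tau=\frac{\det P}{\det S_1\prod_j(1+i\tau b_j)}.$$

It follows that $\Theta(\tau)+\sum_j\arctan(\tau b_j)$ lies in $2\pi\mathbb Z$. By continuity, it vanishes identically.

Let $u$ be the $u_j$ of smallest argument. Taking $\tau=1$ and using the concavity of $\arctan$ on $[0,\infty)$, we get

$$0<\operatorname{Arg}u\le\frac1m\sum_j\arctan|b_j|\le\arctan\Big(\frac1m\sum_j|b_j|\Big)\le\arctan\frac{\|B\|_1}{m(1-h/2)}.\tag{14}$$

To bound $\|B\|_1$, split $H=H_+-H_-$ into its positive and negative parts. Lemma 12 gives

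$$\|V^*K(H_+)V\|_1\le m\ell\,\frac{2+\ln n}{2\pi}.$$

The matrix $H_-$ has rank $2m$, so

$$\|V^*K(H_-)V\|_1\le\sqrt m\,\|K(H_-)\|_F\le\frac{\sqrt m}2\|H_-\|_F\le\frac{m\ell}{\sqrt2}.$$

Since $1/\pi+1/\sqrt2<1.1$, we obtain $\|B\|_1\le mh\Gamma_n$. Together with (14), this proves (13). If $H\preceq0$, the first contribution vanishes and $\|B\|_1\le mh$.

**Step 3: logarithms.** Take $u$ satisfying (12) and (13). Put $r=|u|^2/4$, so that $r\le h^2/(2-h)^2<1$. Let $w=x+iy=2\operatorname{artanh}(u/2)$. Then $e^w=(2+u)/(2-u)$ is an eigenvalue of $M$, with $x>0$ and $|y|<\pi/2$. Direct computation and the power series of $\operatorname{artanh}$ give

$$x\ge\tanh x=\frac{\Re u}{1+r},\qquad|y|\le|\tan y|=\frac{|\Im u|}{1-r},\qquad|w|\le\frac{|u|}{1-r}.$$

The bound on $r$ implies

$$\frac{1+r}{1-r}\le\frac{1-h+h^2/2}{1-h}\le\frac{1-h/2}{1-h},\qquad\frac1{1-r}\le\frac1{1-h}.$$

Combining these estimates with (12) and (13) yields $|w|^2/x\le h/(1-h)^2$ and $|y|/x\le h\Gamma_n/(1-h)$. ∎

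### C.7 Proof of Theorem 7

Take $\lambda=e^w$ from Lemma 6. Then $kw\in\Omega\big(kh/(1-h)^2,\ h\Gamma_n/(1-h)\big)$, so (8) implies $\alpha>a(\lambda^k)$. By (2), $\rho(\nabla G(x^*))>1$.

For the second claim, let $Z_\alpha$ be the closed set of points $x$ at which $\det\big((1-\alpha)I+\alpha\nabla F^k(x)\big)=0$. For fixed $x$, this determinant is a polynomial in $\alpha$ of degree at most $d$, and it equals $1$ at $\alpha=0$. So each $x$ lies in at most $d$ of the sets $Z_\alpha$.

For every ball $\mathcal B$, it follows that $\sum_\alpha\operatorname{vol}(Z_\alpha\cap\mathcal B)\le d\operatorname{vol}(\mathcal B)$ over any finite set of rates. Hence $Z_\alpha$ is null for all but countably many $\alpha$. For every rate with $Z_\alpha$ null, Lemma 10 applies. ∎

### C.8 Proof of Theorem 8

Theorem 7 and Lemma 13 give $\limsup\alpha^*\le A(T,s)$. It remains to fix $0<\alpha<A(T,s)$ and construct a trap for all sufficiently late triples in the sequence.

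By (7), there is $w=t/(1+i\sigma)\in\Omega(T,s)$ with $a(e^w)>\alpha$. Necessarily $\sigma\ne0$. By conjugation and continuity, we may assume $0<t<T$ and $0<\sigma<s$. In particular $s>0$, so $n\to\infty$.

**The game.** Take $\eta=h$ and $m=4\lfloor n/4\rfloor$. Each player $j>m$ contributes $x_j^2/2$ to the cost, which only adds the stable eigenvalue $1-h$. Put

$$\kappa_m=\frac1{2m}\sum_{r=1}^{m/2-1}\cot\frac{\pi r}m,\qquad c=\frac{\sigma}{h\kappa_m},\qquad\varepsilon=\frac t{kh}.$$

Since $\cot x-1/x$ is bounded on $(0,\pi/2]$, we have $\kappa_m=\frac{\ln m}{2\pi}+O(1)$. Thus $h\kappa_m\to s$, and eventually $c,\varepsilon\in(0,1)$.

On the first $m$ players, let $H$ be the circulant whose polynomial $q$ takes the following values at the $m$-th roots of unity $\xi$:

$$q(\xi)=\begin{cases}1,&\Re\xi<0,\\-\varepsilon,&\xi=\pm i,\\1-c,&\Re\xi>0.\end{cases}$$

Then $H$ is real symmetric and nonsingular, with $\|H\|\le1$. It has exactly two negative eigenvalues. By Lemma 3, $M$ has exactly two unstable eigenvalues, which we now locate.

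**The characteristic equation.** Let $\omega=e^{2\pi i/m}$, and put $\mu_r=q(i\omega^r)$ for $-m/2<r\le m/2$. Lagrange interpolation gives

$$q(z)=\frac{z^m-1}m\sum_{\xi^m=1}\frac{q(\xi)}{z/\xi-1}.$$

Substitute $z=i(1+\zeta/m)$ with $0<|\zeta|\le1$. The polynomial of Lemma 11 becomes

$$p(z)=(z^m-1)\Big(g(\zeta)-\frac{t}{k\zeta}\Big),\qquad g(\zeta)=1+\frac hm\sum_{r\ne0}\frac{\mu_r}{(1+\zeta/m)\omega^{-r}-1}.\tag{15}$$

For $r\ne0$ and $|\zeta|\le1$, we have $|\omega^{-r}-1|\ge4|r|/m$ and $|(1+\zeta/m)\omega^{-r}-1|\ge3|r|/m$. So $g$ is holomorphic near the closed unit disc, where it satisfies

$$|g(\zeta)-g(0)|\le h\sum_{r\ne0}\frac1{12r^2}\le\frac h2.$$

To evaluate $g(0)$, use $1/(\omega^{-r}-1)=-\frac12+\frac i2\cot(\pi r/m)$. The real parts give $|\Re g(0)-1|\le h/2$. For $0<r<m/2$ we have $\mu_r-\mu_{-r}=c$, and the cotangent vanishes at $r=m/2$. Hence $\Im g(0)=hc\kappa_m=\sigma$. Altogether,

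$$|g(\zeta)-(1+i\sigma)|\le h\qquad(|\zeta|\le1).\tag{16}$$

**The unstable pair.** Note that $t/k=h\varepsilon<h$. On $|\zeta|=1$, the function $\zeta g(\zeta)-t/k$ therefore differs from $(1+i\sigma)\zeta$ by at most $2h$, which is eventually less than $1$. By Rouché's theorem, it has a zero $\zeta$ in the unit disc. This zero is not $0$, since $t>0$.

By (16), $k\zeta=t/g(\zeta)\to w$. By (15), $z=i(1+\zeta/m)$ is a root of $p$. The corresponding eigenvalue $\lambda=z^m=(1+\zeta/m)^m$ satisfies

$$\lambda^k=\exp\big(k\zeta\,(1+O(1/m))\big)\longrightarrow e^w.$$

Eventually, then, $|\lambda|>1$ and $a(\lambda^k)>\alpha$. The polynomial $p$ is real and $\bar z\ne z$, so $\lambda$ and $\bar\lambda$ account for both unstable eigenvalues. By (5), the origin is a trap. Letting $\alpha\uparrow A(T,s)$ completes the proof. ∎

### C.9 Proof of Corollary 9

By (2), $s(\alpha)$ is the infimum of $|\Im w|/\Re w$ over all $w$ with $\Re w>0$ and $a(e^w)>\alpha$. Taking $w=x+i\pi$ gives $a(e^w)=2/(1+e^x)$, which yields the stated upper bound on $s(\alpha)$. If $s(\alpha)$ were $0$, Lemma 13 would give $\alpha\le A(\infty,0)=0$. Thus $s(\alpha)>0$.

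Consider a trap at rate $\alpha$, and put $h=\eta\|H\|$. If $h<1$, the eigenvalue $e^w$ of Lemma 6 must satisfy $a(e^{kw})>\alpha$. Hence $s(\alpha)\le h\Gamma_n/(1-h)$, or equivalently $h\ge s(\alpha)/(\Gamma_n+s(\alpha))$. The last inequality is trivial if $h\ge1$. This proves the lower bound on $h^*$, and so $\liminf h^*(n,\alpha)\ln n\ge2\pi s(\alpha)$.

Conversely, let $s>s(\alpha)$. Then $A(T,s)>\alpha$ for some finite $T$. Take $h=2\pi s/\ln n$ and $k=\lceil T/h\rceil$. Theorem 8 provides a trap at rate $\alpha$ for all large $n$, so $\limsup h^*(n,\alpha)\ln n\le2\pi s$. Letting $s\downarrow s(\alpha)$ completes the proof. ∎
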